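\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{hyperref}

\newcommand{\Exp}{\textsc{ExpTime}}
\newcommand{\NExp}{\textsc{NExpTime}}
\newcommand{\NNExp}{\textsc{2NExpTime}}
\newcommand{\Ack}{\textsc{Ackermann}}
\newcommand{\SATid}{\mathrm{SAT}_{\mathrm{id}}}
\newcommand{\SATtr}{\mathrm{SAT}_{\mathrm{tr}}}
\newcommand{\lab}[1]{\mathit{#1}}
\newcommand{\src}{{\Leftarrow}}
\newcommand{\dst}{{\Rightarrow}}
\newcommand{\sys}{\mathcal{A}}

\begin{document}

\title{Satisfiability of One-Step Graph Shapes\\ over Statements about Statements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Shapes over Statements about Statements}
\institute{}
\maketitle

\begin{abstract}
Knowledge graphs record provenance by letting statements be the subject or object of other statements. Data models differ in the nestings they permit, and in whether a statement has its own identity or is determined by its subject, predicate and object. We determine how these choices affect the problem of deciding whether some finite graph conforms to a set of shapes. We study the one-step fragment of the shape language ProGS, which has recursion, negation, edge shapes and counting of both edges and neighbours. Its paths are unions of labels and inverse labels. Its property tests concern one element at a time and are assumed decidable in exponential time. We classify satisfiability for every regular set of permitted nestings. If their Strahler numbers are unbounded, the problem is Ackermann-complete. In particular, it is decidable but not primitive recursive over RDF*. If they are bounded, it is \NExp-complete for statements with identities, and \NNExp-complete for statements without identities as soon as any nesting is permitted. If constraints do not mention identifiers, all cases become \Exp-complete.

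\keywords{Property Graphs \and RDF* \and SHACL \and Satisfiability \and Petri Nets}
\end{abstract}

\section{Introduction}
\label{sec:intro}

A knowledge graph often has to say where a fact came from, or that one fact contradicts another. To validate annotated facts, Seifer, L\"ammel and Staab~\cite{progs} introduced ProGS, a SHACL-like language in which edges have identities and shapes of their own. They proved that validation is NP-complete, as it is for recursive SHACL~\cite{corman}. Among the tasks they left open are the satisfiability problem and the extension to RDF*~\cite{hartig}, where triples may be objects as well as subjects of other triples. Satisfiability is the basic question about a schema: can any graph conform to it? This paper treats the two tasks together.

Two design choices separate the data models in question. The first is \emph{nesting}. Wikidata-style annotations put statements in subject position, RDF~1.2 admits triple terms in object position~\cite{rdf12}, and RDF* admits both at once. The second is \emph{identity}. A property graph can hold many $\lab{worksFor}$ edges between the same person and company, whereas there is only one such triple.

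Both choices affect what shapes can enforce. Suppose that every contract cites exactly one $\lab{worksFor}$ statement, and that no statement is cited twice. If statements are triples, then
\[
  \#\lab{Contract}\;\le\;\#\lab{Person}\cdot\#\lab{Company}.
\]
No such inequality follows if they have identities. Suppose next that a statement can be about two other statements. No statement can contain itself, so statements are built in some order, and each uses up a place at two earlier ones. This is how a Petri net consumes tokens.

\paragraph{Contributions}
We extend ProGS to nested graphs and classify finite satisfiability for its \emph{one-step fragment}. This fragment restricts paths to unions of labels and inverse labels, and does not compare property values of different elements. We assume that the remaining property tests are decidable in exponential time. The classification (Table~\ref{tab:results}) covers every regular set of permitted nestings, with and without edge identities. With identifiers in constraints, the boundary between elementary and non-primitive-recursive complexity is exactly whether the Strahler number of the nestings is bounded. On the bounded side, dropping edge identities costs one exponential whenever nesting is possible. One node identifier in a constraint suffices for the lower bounds in the first three rows, and they need no recursion.

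\begin{table}[t]
\caption{Finite satisfiability of one-step shapes. All entries are completeness results.}
\label{tab:results}
\centering
\begin{tabular}{l@{\quad}c@{\quad}c}
\toprule
Permitted nestings (a regular set) & Edge identities & Triples\\
\midrule
None & \NExp & \NExp\\
Some, bounded Strahler number & \NExp & \NNExp\\
Unbounded Strahler number & \Ack & \Ack\\
\midrule
Any, no identifiers in constraints & \Exp & \Exp\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Outline}
Section~\ref{sec:found} defines nested graphs and Section~\ref{sec:shapes} defines shapes for them. Section~\ref{sec:compl} states the upper bounds, proves the lower bounds and derives the classification. Section~\ref{sec:related} reviews earlier work, including the sources of the techniques used, and Section~\ref{sec:concl} concludes. The upper bounds are proved in Appendix~\ref{sec:proofs}.

\section{Foundations}
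\label{sec:found}

We use one formal model for both kinds of statement. It is the property graph model of~\cite{progs}, except that an endpoint of an edge may be an edge.

\subsection{Definition of Nested Graphs}

\begin{definition}[Nested Graph]
A nested graph is a tuple $G=(N,E,\rho,\lambda,\sigma)$. The disjoint finite sets $N$ and $E$ consist of node and edge identifiers, together called \emph{elements}. The function $\rho:E\to(N\cup E)^2$ gives the source and destination of each edge, and the relation ``is an endpoint of'' must be acyclic. The function $\lambda$ gives each node a finite set of node labels and each edge a finite set of edge labels. For an element $x$ and a key $k$, $\sigma(x,k)$ is a finite set of values, which is empty for all but finitely many $k$.

$G$ is a \emph{triple graph} if every edge has exactly one label and no two edges have the same source, label and destination.
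\end{definition}

Triple graphs abstract RDF*. As in~\cite{progs}, class memberships are represented by node labels and literals by properties. An embedded triple counts as an edge of the graph.

\subsection{Nesting Disciplines}

The \emph{skeleton} of an element is a finite binary tree. For a node it is the leaf $\bullet$. For an edge it is $(t_1,t_2)$, where $t_1$ and $t_2$ are the skeletons of its source and destination. We write $\iota=(\bullet,\bullet)$.

\begin{definition}[Discipline]
A \emph{discipline} is a regular set $T$ of finite binary trees that contains $\iota$ and is closed under taking subtrees. A \emph{$T$-graph} is a nested graph in which the skeleton of every element belongs to $T$.
\end{definition}

The \emph{rank}, or Strahler number~\cite{strahler}, of a leaf is $0$. If $t_1$ and $t_2$ have ranks $r_1$ and $r_2$, then $(t_1,t_2)$ has rank $\max(r_1,r_2)$ if $r_1\ne r_2$, and $r_1+1$ otherwise. A discipline is \emph{thin} if the ranks of its trees are bounded, and \emph{expansive} otherwise. The \emph{flat} discipline is $\{\bullet,\iota\}$.

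\begin{example}
Ordinary property graphs and RDF graphs are flat. Nesting in subject position only, to any depth, has rank at most $1$. The same holds for nesting in object position only, the pattern permitted by RDF~1.2. Nesting in both positions up to a fixed depth is also thin. The unrestricted nesting of RDF* is expansive.
\end{example}

We need the following form of a standard fact about Strahler numbers.

\begin{lemma}
\label{lem:context}
Let $T$ be expansive. There are a nonempty set $T_0\subseteq T$ and a tree $K$ with two distinguished leaves, called holes, such that $K[t_1,t_2]\in T_0$ for all $t_1,t_2\in T_0$.
\end{lemma}
\begin{proof}
Fix a deterministic bottom-up automaton for $T$. Suppose that its run on a tree uses at most $n$ states, and that no vertex has two incomparable descendants in its own state. We show by induction on $n$ that the rank is less than $n$. The vertices in the state $q$ of the root lie on one path, which we end at the lowest of them. Every subtree hanging off this path avoids $q$, and so has rank less than $n-1$. Going up the path, the rank therefore stays below $n$.

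As $T$ is expansive, some tree of $T$ has a vertex $v$ with two incomparable descendants in the same state $q$ as $v$. Let $K$ be the subtree at $v$ with these two descendants turned into holes, and let $T_0$ consist of all trees that evaluate to $q$. The state $q$ is accepting because $T$ is closed under subtrees. \qed
\end{proof}

\section{Shapes for Nested Graphs}
\label{sec:shapes}

An edge may now have edges of its own, so we let every constraint apply to every element.

\subsection{Definition of Shapes}

One-step paths $p$ and constraints $\phi$ are given by
\begin{align*}
p &::= l_E \mid l_E^- \mid p\,\|\,p,\\
\phi &::= \top \mid s \mid c \mid l \mid \tau \mid \neg\phi \mid \phi\wedge\phi
   \mid {\geqslant_i}\, p.\phi \mid \odot(p,p)
   \mid {\geqslant_i^{\rightarrow}}\phi \mid {\geqslant_i^{\leftarrow}}\phi
   \mid \src\phi \mid \dst\phi .
\end{align*}
Here $l_E$ is an edge label, $s$ a shape name, $c$ an identifier, $l$ any label, and $i$ a number written in binary. The comparison $\odot$ is equality, inclusion or disjointness of sets. We use the usual abbreviations, such as $\vee$, $\exists$, $\forall$ and ``exactly one''.

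A \emph{property test} $\tau$ is a condition on $\sigma(x,\cdot)$ for the current element $x$. The ProGS constraints ${\geqslant_i}\,k.f$ and $\odot(k_1,k_2)$ are property tests. We assume throughout that satisfiability of a conjunction of property tests and their negations, for a single element, is decidable in exponential time. The lower bounds of Section~\ref{sec:compl} use no property tests.

A \emph{shape} $\langle s,\phi,q\rangle$ has a name, a constraint and a target query. The query selects nothing, or one identifier, or all elements with a given label, or all nodes or all edges that pass a given property test. In a set of shapes, every name that occurs is defined exactly once. The set is \emph{identifier-free} if no identifier occurs in a constraint. Identifiers may still occur as targets.

\begin{example}
The shape
\[
\langle s,\ {\geqslant_1^{\leftarrow}}(\lab{cites}\wedge\src\lab{Contract})\wedge\neg{\geqslant_2^{\leftarrow}}\lab{cites},\ \lab{worksFor}\rangle
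\]
requires every $\lab{worksFor}$ edge to be the object of exactly one $\lab{cites}$ edge, whose subject is a contract.
\end{example}

\subsection{Shape Semantics}

We use the three-valued semantics of~\cite{corman,progs}. An \emph{assignment} $\Sigma$ maps each pair of a shape name and an element to $0$, $\frac12$ or $1$. The set $l_E(x)$ consists of the destinations of the $l_E$-labelled edges with source $x$. The set $l_E^-(x)$ is defined symmetrically, and $\|$ denotes union.

At an element $x$, the constraint $s$ has value $\Sigma(s,x)$. The constraints $\top$, $c$, $l$, $\tau$ and $\odot(p_1,p_2)$ have their evident values in $\{0,1\}$, where the last compares $p_1(x)$ with $p_2(x)$. Negation subtracts from $1$ and conjunction takes the minimum. At an edge, $\src\phi$ and $\dst\phi$ take the value of $\phi$ at the source and at the destination. At a node they are $0$.

The constraints ${\geqslant_i}\,p.\phi$, ${\geqslant_i^{\rightarrow}}\phi$ and ${\geqslant_i^{\leftarrow}}\phi$ range over $p(x)$, over the edges with source $x$, and over the edges with destination $x$, respectively. Each is $1$ if $\phi$ is $1$ at $i$ or more members of its range. It is $0$ if $\phi$ is nonzero at fewer than $i$ members, and $\frac12$ otherwise.

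\begin{definition}[Conformance]
A nested graph \emph{conforms} to a set of shapes $S$ if it contains every identifier that is a target, and there is an assignment $\Sigma$ such that for every $\langle s,\phi,q\rangle\in S$:
\begin{enumerate}
\item $\Sigma(s,x)$ equals the value of $\phi$ at $x$, for every element $x$;
\item $\Sigma(s,x)=1$ for every element $x$ selected by $q$.
\end{enumerate}
\end{definition}

\subsection{Relationship to ProGS}

The node shapes and edge shapes of ProGS are recovered by conjoining their constraints with $\neg\src\top$ and $\src\top$, respectively. On flat graphs the semantics then agrees with that of~\cite{progs}.

Some restriction of the language is unavoidable. Several combinations of path sequences with counting or comparisons are undecidable already for SHACL~\cite{pareti1}. Of the constraints that ProGS adds to SHACL, the one-step fragment omits only $\odot(p_1,k_1,p_2,k_2)$. It compares the set of all $k_1$-values on $p_1(x)$ with the set of all $k_2$-values on $p_2(x)$.

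\begin{proposition}
\label{prop:undec}
If the constraints ${=}(p_1,k_1,p_2,k_2)$ are added, the existence of a conforming graph is undecidable. This holds for identifier-free shapes and every discipline, with or without the restriction to triple graphs.
\end{proposition}
\begin{proof}
Take a deterministic counter machine with zero tests. Give it an extra counter that is incremented at every second step and never decremented. A node represents a configuration by having the instruction as a label and, for each counter $k$, as many values of the key $k$ as the counter holds. A target node $n_0$ must represent the initial configuration.

Every node labelled by a non-halting instruction must satisfy $\exists\lab{old}^-.\psi$, where a property test selects $\psi$ if the instruction tests for zero. The constraint $\psi$ demands exactly one neighbour for each of $\lab{old}$, $\lab{new}$ and $\lab{aux}$. The $\lab{new}$-neighbour must be labelled by the next instruction, and the $\lab{aux}$-neighbour must have exactly one value for each counter. For an unchanged counter, $\psi$ demands ${=}(\lab{old},k,\lab{new},k)$. For an increment it demands
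\[
{=}(\lab{new},k,\lab{old}\,\|\,\lab{aux},k)\ \wedge\ \neg{=}(\lab{old},k,\lab{new},k),
\]
and for a decrement the same with $\lab{old}$ and $\lab{new}$ exchanged.

By induction, a conforming graph represents every configuration of the run. The graph is finite, so the extra counter is bounded and the machine halts. Conversely, a halting run gives a conforming flat triple graph, in which counter value $m$ is represented by $\{1,\dots,m\}$. \qed
\end{proof}

\section{Complexity}
\label{sec:compl}

\begin{definition}[Satisfiability]
Fix a discipline $T$. Given a set $S$ of one-step shapes, $\SATid(T)$ asks whether some $T$-graph conforms to $S$. The problem $\SATtr(T)$ asks the same for $T$-graphs that are triple graphs.
\end{definition}

We rely on the following results. A \emph{prequadratic system} consists of linear inequalities with integer coefficients written in binary, and inequalities $x\le y\cdot z$ between variables. A \emph{VASS} is a finite automaton with nonnegative counters that can be incremented and decremented but not tested for zero.

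\begin{enumerate}
\item[(F1)] Solvability of prequadratic systems over $\mathbb N$ is in \NExp~\cite{tarskian}. It is \NExp-hard under polynomial-time many-one reductions~\cite{pq}.
\item[(F2)] Reachability in VASS is in \Ack~\cite{ls} and is \Ack-hard~\cite{co,leroux}.
\item[(F3)] Reachability in continuous Petri nets, where transitions may fire by arbitrary nonnegative real amounts, is decidable in polynomial time~\cite{fh}.
\item[(F4)] A nonnegative integer combination of vectors in $\{0,\dots,D\}^m$, with $D\ge1$, is such a combination of at most $2m\log_2(4mD)$ of them~\cite{es}.
\end{enumerate}

\subsection{Upper Bounds}

\begin{theorem}
\label{thm:upper}
Let $T$ be a discipline.
\begin{enumerate}
\item $\SATid(T)$ and $\SATtr(T)$ are in \Ack.
\item For identifier-free shapes, both are in \Exp.
\item If $T$ is thin, then $\SATid(T)$ is in \NExp\ and $\SATtr(T)$ is in \NNExp.
\item If $T$ is flat, then $\SATtr(T)$ is in \NExp.
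\end{enumerate}
\end{theorem}

Appendix~\ref{sec:proofs} contains the proof. It groups all edges between two elements into one object. Apart from the uniqueness of identifiers, two global requirements then remain: no pair of elements may be used twice, and no element may contain itself. A VASS can enforce both. For thin disciplines we show that the first reduces to counting pairs, and that violations of the second can be repaired afterwards.

\subsection{Lower Bounds}

No constraint in this section refers to a shape name, so all values are Boolean. Each shape says that the node $n_0$, or every element with a certain label, satisfies a constraint.

\begin{theorem}
\label{thm:ack}
If $T$ is expansive, then $\SATid(T)$ and $\SATtr(T)$ are \Ack-hard.
\end{theorem}
\begin{proof}
By (F2) and the usual normalisation, it suffices to reduce from the following problem. Each transition of a given VASS increments or decrements one counter by one, and $q_0\ne q_f$ are control states. Is there a run from $q_0$ to $q_f$ that starts and ends with all counters zero? Take $K$ and $T_0$ from Lemma~\ref{lem:context}, and fix $t_0\in T_0$.

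\emph{The start element.} Let the leftmost branch of $t_0$ have $m$ inner vertices. Let $h_0$ be the constraint $n_0$, and let $h_1,\dots,h_m$ be edge labels. Make $n_0$ a target. For $i<m$, require that every element satisfying $h_i$ has exactly one outgoing $h_{i+1}$-edge, and that the source of every $h_{i+1}$-edge satisfies $h_i$. Then exactly one element satisfies $h_m$. We call it the \emph{start}.

\emph{Gadgets.} Use an edge label $(\delta,\pi)$ for each transition $\delta$ and inner vertex $\pi$ of $K$. Require that no edge has two of the labels of this construction. Whenever an inner vertex $\pi'$ is the left child of $\pi$, require that the source of each $(\delta,\pi)$-edge is a $(\delta,\pi')$-edge, and that each $(\delta,\pi')$-edge is the source of exactly one $(\delta,\pi)$-edge. Treat right children likewise, with destinations.

These edges then split into disjoint copies of the inner part of $K$, each with one transition. We call the copies \emph{gadgets}. The elements at the two holes of a gadget are its \emph{predecessor} and its \emph{partner}. They are reached from its root by fixed strings of $\src$ and $\dst$. Conversely, an element can count the gadgets with given transitions of which it is the predecessor, or the partner. It does so by counting the edges that carry the label of the vertex directly above the hole and are attached in the appropriate direction. Hence shapes of polynomial size can require the following.
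\begin{enumerate}
\item The predecessor of a $\delta$-gadget is either the start, and $\delta$ leaves $q_0$, or the root of a $\delta'$-gadget, and $\delta$ leaves the state that $\delta'$ enters.
\item The start is the predecessor of exactly one gadget. A root is the predecessor of at most one gadget, and of exactly one unless its transition enters $q_f$.
\item For each counter, the partner of every decrementing gadget is the root of an incrementing gadget. Every such root is the partner of exactly one gadget decrementing that counter.
\end{enumerate}

Suppose that a nested graph conforms. By acyclicity, following predecessors from any gadget leads to the start. By conditions 1 and 2, all gadgets form a single sequence $g_1,\dots,g_n$, whose transitions lead from $q_0$ to $q_f$. The partner of $g_i$ is nested strictly inside the root of $g_i$, which is nested inside the roots of all later gadgets. So condition 3 matches the decrements of each counter bijectively with \emph{earlier} increments. No counter becomes negative, and all end at zero.

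Conversely, suppose that a run exists. Build the start as a copy of $t_0$ with distinct nodes, leftmost leaf $n_0$, labels $h_1,\dots,h_m$ on the leftmost branch, and fresh labels on its other edges. Add one gadget per step, with fresh nodes at the leaves of $K$ that are not holes. The partner of an increment is the start. The partner of a decrement is the root of an earlier increment of that counter that is not yet matched. All roots have skeletons in $T_0$, so we obtain a conforming $T$-graph. Consider an inner vertex of $K$. If one of its children is not a hole, the corresponding endpoint differs from gadget to gadget. If both are holes, the predecessor differs. Hence the graph is a triple graph. \qed
\end{proof}

For the next bounds we need exponentially large arithmetic systems. A \emph{code} $\gamma=(o,i,j,k)$ consists of one bit and three $m$-bit numbers. It stands for $x_i=x_j+x_k$ if $o=0$, and for $x_i\le x_j\cdot x_k$ if $o=1$. A \emph{normal system} consists of $x_0=1$ and a set of codes with $j\ne k$. Every prequadratic system can be made normal in polynomial time, using fresh variables for zero, copies, doublings, partial sums and slack. A \emph{succinct system} is a normal system given by a Boolean circuit that accepts its codes.

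\begin{lemma}
\label{lem:succinct}
Solvability of succinct systems over $\mathbb N$ is \NNExp-hard. It is \NExp-hard for systems without products.
\end{lemma}
\begin{proof}
An exponential-time computation on input $w$ is simulated by its tableau circuit. This is a circuit of constants and NAND gates, in which the kind and the inputs of a gate are computable from $w$ and the gate's number in polynomial time. Represent each gate $g$ by variables with $g+\bar g=1$. The equation $g=\mathrm{NAND}(g_1,g_2)$ becomes $g_1+g_2=2\bar g+h$ and $h+\bar h=1$, with fresh $h,\bar h$. Apply this to a verifier, leave the witness inputs free, and require output $1$. This proves the second claim.

Now let $L\in\NNExp$. By padding and (F1), a deterministic exponential-time machine maps $w$ to a normal system that is solvable iff $w\in L$. We may assume that it outputs one bit $b_\gamma$ for every code $\gamma$, indicating whether $\gamma$ is present, where $m$ is polynomial in $|w|$. Represent its tableau circuit as above. For every code $\gamma=(o,i,j,k)$ with $j\ne k$, take fresh variables $y,u,u'$ and add
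\[
u\le\bar b_\gamma\cdot u,\qquad u'\le\bar b_\gamma\cdot u',\qquad x_i+u=y+u',
\]
together with $y=x_j+x_k$ if $o=0$, or $y\le x_j\cdot x_k$ if $o=1$. If $b_\gamma=1$, then $u=u'=0$ and $\gamma$ is enforced. If $b_\gamma=0$, these constraints can be satisfied whatever the values of $x_i,x_j,x_k$.

Each gate and each code contributes a block of fixed size, which we normalise with variables of its own. Membership of a code in the resulting system is decidable in time polynomial in $|w|$. A circuit for it can therefore be built in polynomial time. \qed
\end{proof}

\begin{theorem}
\label{thm:nexp}
For every discipline $T$, both $\SATid(T)$ and $\SATtr(T)$ are \NExp-hard, and they are \Exp-hard for identifier-free shapes. If $T$ is not flat, then $\SATtr(T)$ is \NNExp-hard.
\end{theorem}
\begin{proof}
We begin with the last claim. A smallest tree in $T\setminus\{\bullet,\iota\}$ is $(\bullet,\iota)$, $(\iota,\bullet)$ or $(\iota,\iota)$. Assume first that $(\bullet,\iota)\in T$, and take a succinct system.

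Each node with label $V$ has an \emph{address} $(h,\gamma)$, consisting of a variable index and a code, and written with $4m+1$ node labels. Let $V_{h,\gamma}$ be the set of $V$-nodes with this address. With one further label per gate, constraints can evaluate any given circuit on the address. We require the following.
\begin{enumerate}
\item The node $n_0$ belongs to $V_{0,0}$, and every node in $V_{0,0}$ satisfies the constraint $n_0$.
\item Every $\lab{next}$ edge leads from some $V_{h,\gamma}$ to $V_{h,\gamma+1}$, where codes are read as numbers modulo $2^{3m+1}$. Every $V$-node has exactly one outgoing and one incoming $\lab{next}$ edge.
\item Every $\lab{sum}$ edge leads from $V_{j,\gamma}\cup V_{k,\gamma}$ to $V_{i,\gamma}$ for an accepted code $\gamma=(0,i,j,k)$. For each such code, every node of the first set has exactly one outgoing $\lab{sum}$ edge, and every node of the second has exactly one incoming $\lab{sum}$ edge.
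\item Every $\lab{pair}$ edge leads from $V_{j,\gamma}$ to $V_{k,\gamma}$ for an accepted code $\gamma=(1,i,j,k)$. Every $\lab{cites}$ edge leads, for such a code, from $V_{i,\gamma}$ to a $\lab{pair}$ edge of the same code. Every node of such a set $V_{i,\gamma}$ has exactly one outgoing $\lab{cites}$ edge, and every $\lab{pair}$ edge has exactly one incoming $\lab{cites}$ edge.
\end{enumerate}
The conditions on endpoints are Boolean combinations, of polynomial size, of constraints $\src l$, $\dst l$ and $\dst\src l$.

In a conforming triple graph, $x_h=|V_{h,\gamma}|$ is independent of $\gamma$ by condition 2. Conditions 1 and 3 give $x_0=1$ and all sums. By condition 4, an accepted code $(1,i,j,k)$ has exactly $x_i$ $\lab{pair}$ edges. No two of them have the same endpoints, so $x_i\le x_jx_k$. Conversely, given a solution, create $x_h$ nodes for every address $(h,\gamma)$, choose $x_i$ distinct pairs for each accepted product code, and add the required bijections. The result is a conforming triple graph with skeletons in $T$.

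If $(\iota,\bullet)\in T$, reverse the $\lab{cites}$ edges. If $(\iota,\iota)\in T$, require exactly one outgoing $\lab{tag}$ edge at each $V$-node, and let this edge replace its source in the conditions on $\lab{cites}$. Its address is read through $\src$. In the graph built from a solution, the $\lab{tag}$ edges are loops. Lemma~\ref{lem:succinct} now gives \NNExp-hardness.

For systems without products, omit condition 4. The graph built from a solution is then flat, and every conforming nested graph yields a solution. This gives \NExp-hardness of both problems for every $T$.

Finally, satisfiability of an $\mathcal{ALC}$ concept $A$ with respect to an axiom $\top\sqsubseteq B$ is \Exp-hard and has the finite model property~\cite{schild}. Take a fresh node label $V$. Require $V\wedge A$ at the target $n_0$. At every $V$-node, require $B$ and, for each role $l$, $\forall l.V$. Every finite model gives a conforming flat triple graph, and the $V$-nodes of any conforming graph form a model. \qed
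\end{proof}

\subsection{The Classification}

Theorems~\ref{thm:upper}, \ref{thm:ack} and~\ref{thm:nexp} together give the main result.

\begin{theorem}
\label{thm:main}
Let $T$ be a discipline. For one-step shapes, with property tests decidable in exponential time, the following hold.
\begin{enumerate}
\item If $T$ is flat, then $\SATid(T)$ and $\SATtr(T)$ are \NExp-complete.
\item If $T$ is thin but not flat, then $\SATid(T)$ is \NExp-complete and $\SATtr(T)$ is \NNExp-complete.
\item If $T$ is expansive, then $\SATid(T)$ and $\SATtr(T)$ are \Ack-complete.
\end{enumerate}
For identifier-free shapes, both problems are \Exp-complete in all three cases.
\end{theorem}

\section{Related Work}
\label{sec:related}

Satisfiability and containment of SHACL shapes over ordinary RDF have been studied through first-order logic~\cite{pareti1,pareti2}, description logics~\cite{leinberger} and the hybrid $\mu$-calculus~\cite{oos}. Seifer et al.~\cite{transform} study how property-graph queries transform shape schemas. The flat cases of our classification are close to known results on description logics with counting~\cite{tobies,lst} and on $C^2$, the two-variable logic with counting~\cite{ph}. We are not aware of earlier decidability or complexity results for satisfiability of shapes over nested statements.

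The closest work to the expansive case is by Charatonik and Witkowski~\cite{cw}. They prove that finite satisfiability of $C^2$ with a linear order, or with an acyclic relation, is equivalent to VASS reachability under elementary reductions. Matching decrements with earlier increments, as in Theorem~\ref{thm:ack}, is the technique they use. Here the language has no order, and the encoding works in every expansive discipline. Our upper bound must also ensure that a triple is determined by its components, a condition that is not stated with two variables.

Prequadratic systems were introduced by Givan et al.~\cite{tarskian}. Arenas, Fan and Libkin~\cite{afl} connected them with multi-attribute keys in XML, and our $\lab{pair}$ edges use the same connection between keys and products. The \NExp-hardness of these systems was shown in a recent preprint~\cite{pq}. We use it in Lemma~\ref{lem:succinct}, and only the \NNExp\ lower bound depends on it.

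The proof for thin disciplines adapts several standard devices. Treating a few elements individually, separating nearby elements by colours, and counting local configurations with integer equations all come from work on $C^2$~\cite{gor,ph}. The removal of cycles is related to Esparza's characterisation of reachability in communication-free Petri nets~\cite{esparza}.

\section{Concluding Remarks}
\label{sec:concl}

We have determined the complexity of finite satisfiability of one-step shapes under every regular nesting discipline. For the design of data models, the results have two consequences. Depth of nesting alone does not cause non-elementary complexity, but unbounded branching, as measured by the Strahler number, does. Under bounded branching, edge identities keep satisfiability in the same class as for flat graphs, while even one level of nested triples raises it by an exponential.

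We leave open satisfiability over nested graphs when Kleene star is admitted in constraints $\exists p.\phi$. It is also open whether restricted comparisons of values along paths can escape Proposition~\ref{prop:undec}.

\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{From Shapes to Rule Systems}

For numbers $C,d\ge1$, let $W=\{0,\dots,C\}^d$. We write $\oplus$ for addition on $W$ with each coordinate capped at $C$.

\begin{definition}[Rule System]
A \emph{rule system} consists of:
\begin{itemize}
\item a finite set $\Gamma$ of \emph{colours}, each with a \emph{demand} $t(a)\in W$;
\item a set $R$ of \emph{rules} $(a_1,w_1)\cdots(a_k,w_k)\to a$, where $k\le2$, $a,a_i\in\Gamma$ and $w_i\in W$;
\item a list of $e$ \emph{census conditions}, each saying that at most one, or at least one, object has a colour in a given set.
\end{itemize}
Its size is $|\Gamma|+|R|+|W|+3^e$. It is \emph{stratified} if colours have ranks in $\mathbb N$ such that, in every rule, no $a_i$ has greater rank than $a$, and $a_i$ has the same rank as $a$ for at most one index $i$.
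\end{definition}

\begin{definition}[Realisation]
A \emph{realisation} is a finite set of \emph{objects}. Each object has a rule $(a_1,w_1)\cdots(a_k,w_k)\to a$, the colour $a$, and a tuple of $k$ distinct \emph{parents}, which are objects of colours $a_1,\dots,a_k$. If $x$ is the $i$-th parent of $y$, then $(y,i)$ is a \emph{slot at $x$}, whose weight is the vector $w_i$ in the rule of $y$. The $\oplus$-sum of the weights at each object must equal the demand of its colour, and the census conditions must hold.

An object with two parents is a \emph{link}. A realisation is \emph{simple} if no two links have the same set of parents, and \emph{acyclic} if the parent relation is acyclic.
\end{definition}

\begin{lemma}
\label{lem:translate}
From an instance $S$ of $\SATid(T)$ or $\SATtr(T)$, one can compute in exponential time a rule system $\sys$ of exponential size that has a simple acyclic realisation iff $S$ is satisfiable. If $T$ is thin, then $\sys$ is stratified.
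\end{lemma}
\begin{proof}
Let $C\ge2$ exceed all numbers in $S$ and be least with this property. Fix a deterministic bottom-up automaton for $T$. For a set $\{x,y\}$ of one or two elements, its \emph{bundle} consists of all edges with exactly these endpoints, in either direction. The objects of a realisation will stand for elements and bundles.

\emph{Element colours.} The \emph{counts} of an element $x$ are the following numbers.
\begin{itemize}
\item For each counting subconstraint of $S$, the number of members of its range at which its argument is $1$, and the number at which it is nonzero.
\item For each $\odot(p_1,p_2)$ in $S$, the sizes of $p_1(x)\cap p_2(x)$, $p_1(x)\setminus p_2(x)$ and $p_2(x)\setminus p_1(x)$.
\item The number of bundles whose only end is $x$.
\end{itemize}
An element colour records whether the element is a node or an edge, which labels and property tests of $S$ it satisfies, and which identifier of $S$ it is, if any. It records the values of all shape names and subconstraints. It also records the counts, capped at $C$, which form its demand. Finally it records an accepting state of the automaton and, if $T$ is thin, a rank not exceeding the bound for $T$.

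We keep only consistent colours. The recorded outcomes of the property tests must be jointly satisfiable, and the labels and identifier must be of the right kind. The value of each subconstraint other than $\src\phi$ and $\dst\phi$ must follow from the other data by the semantics. Each shape name must have the value of its constraint, and value $1$ if its target query selects the element. The last count must be at most $1$. A node colour must have the state and rank of $\bullet$, and value $0$ for every $\src\phi$ and $\dst\phi$.

\emph{Bundle colours.} A bundle colour records the colours of the one or two ends, in some order. For each direction it records the capped number of edges with label $l$, with $\phi$ equal to $1$, and with $\phi$ nonzero, for all labels $l$ and subconstraints $\phi$ of $S$. These numbers form its demand. A bundle with one end has only one direction. We pad all demands with zeros to a common length $d$, which is polynomial in $|S|$.

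For $\SATtr(T)$ we make two further restrictions. An edge colour has at most one label, and in a bundle colour each label is counted at most once per direction.

\emph{Rules.} Every node colour has a rule without parents.

Every bundle colour has a rule whose parent colours are its ends. Each count of an element is a sum of contributions from the bundles at that element, and the capped contribution of a bundle is determined by its colour. These contributions are the weights of the rule. A bundle with one end contributes its edges as both incoming and outgoing, and its end as a single possible neighbour.

An edge colour has one rule for each compatible bundle colour and direction, with the bundle colour as the only parent colour. Compatibility means that the edge's state, its rank (if recorded) and its values of all $\src\phi$ and $\dst\phi$ are those determined by the colours of the source and destination. The weight is the $0/1$ vector by which the edge contributes to the numbers of the bundle.

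The census conditions say that each identifier of $S$ is recorded by at most one element object, and by at least one if it is a target.

\emph{Correctness.} A conforming graph with its assignment gives a simple acyclic realisation, whose objects are its elements and nonempty bundles.

Conversely, take a simple acyclic realisation. Make its element objects the elements of a graph, and attach each edge to the ends of its parent bundle in the direction of its rule. Choose identifiers, labels, properties and $\Sigma$ as recorded. The graph is acyclic. By induction on nesting, the recorded states are correct, so it is a $T$-graph. Each set of one or two elements carries at most one bundle object, by simplicity and the last count. Thus no neighbour is counted twice, and induction on subconstraints shows that all recorded values are correct. The graph therefore conforms. For $\SATtr(T)$, give each edge without a label a fresh label of its own. The two restrictions then make it a triple graph.

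If $T$ is thin, give a bundle colour the rank that an edge between its ends would have. No end has greater rank than this, and at most one has equal rank. An edge has the rank of its only parent. So $\sys$ is stratified. \qed
\end{proof}

\subsection{Arbitrary Disciplines}

\begin{lemma}
\label{lem:vass}
The existence of a simple acyclic realisation reduces to VASS reachability, in time polynomial in the size of the rule system.
\end{lemma}
\begin{proof}
The VASS has counters $\lab{new}(a)$, $\lab{free}(a,v)$ and $\lab{busy}(a,v)$ for $a\in\Gamma$ and $v\in W$. A token stands for an object of colour $a$, and $v$ is the weight it has received so far. The control is either idle or holds one \emph{active} object $(a,v)$. While idle, it may:
\begin{itemize}
\item increment $\lab{new}(a)$, if $a$ has a rule without parents;
\item move a token from $\lab{busy}(a,v)$ to $\lab{free}(a,v)$;
\item decrement $\lab{free}(a,t(a))$;
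\item decrement $\lab{new}(a)$ and make $(a,0)$ active.
\end{itemize}
While $(a,v)$ is active, it may:
\begin{itemize}
\item apply a rule $(a,w)\to a'$, by replacing $v$ with $v\oplus w$ and incrementing $\lab{new}(a')$;
\item apply a rule $(a,w)(b,w')\to a'$ or $(b,w')(a,w)\to a'$, by doing the same and also moving a token from some $\lab{free}(b,v')$ to $\lab{busy}(b,v'\oplus w')$;
\item increment $\lab{free}(a,v)$ and become idle.
\end{itemize}
For each census condition, the control also counts the relevant activations up to $2$. From an idle state in which all census conditions hold, it may enter a final state. We ask for a run from the initial idle state to the final state that starts and ends with all counters zero.

Given such a run, follow the tokens individually. Each object is activated once, after its parents, and is removed only when its demand is met. A link on $\{x,y\}$ can be created only while the later activated of the two is active. The other then stays busy for the rest of that activation. So the resulting realisation is acyclic and simple.

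Conversely, activate the objects of a simple acyclic realisation in an order in which parents come first. While $x$ is active, create those of its children whose other parent, if any, is earlier than $x$. By simplicity these other parents are distinct. Free all busy tokens after each activation, and remove all tokens at the end. \qed
\end{proof}

\subsection{Identifier-Free Shapes}

\begin{lemma}
\label{lem:cont}
For rule systems without census conditions, it is decidable in polynomial time whether a given colour $b$ occurs in some simple acyclic realisation.
\end{lemma}
\begin{proof}
We first show that simplicity can be ignored. Take an acyclic realisation with links $\ell_1,\dots,\ell_m$. Replace each object $x$ by copies $(x,g)$ with the same rule, for $g\in\mathbb Z_{2m+1}$. If $x$ has the single parent $y$, give $(x,g)$ the parent $(y,g)$. If $\ell_j$ has parents $y,z$, give $(\ell_j,g)$ the parents $(y,g),(z,g+j)$. Every copy receives the same weights as its original, and a cycle would project to a cycle. Suppose that copies of $\ell_j$ and $\ell_{j'}$ have the same set of parents. In opposite order this would give $j+j'\equiv0$, which is impossible. In the same order it gives $j=j'$, and the copies coincide. So the new realisation is simple.

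Now build a Petri net with places $\Gamma\times W$. For each rule $(a_1,w_1)\cdots(a_k,w_k)\to a$ and all $v_1,\dots,v_k\in W$, a transition consumes the tokens $(a_i,v_i)$ and produces the tokens $(a_i,v_i\oplus w_i)$ and $(a,0)$. Further transitions delete tokens $(a,t(a))$. Let $M$ be the marking with a single token, on $(b,t(b))$.

Following tokens individually shows that $b$ occurs in an acyclic realisation iff $nM$ is reachable from the empty marking for some $n\ge1$. This holds iff $M$ is reachable from the empty marking in the continuous semantics. In one direction, divide all firing amounts by $n$. In the other, the feasible amounts for a fixed sequence of transitions form a rational polyhedron. Choose rational amounts and multiply by a common denominator. Firing by an integer amount $j$ can then be replaced by $j$ ordinary firings. The claim follows from (F3). \qed
\end{proof}

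\subsection{Thin Disciplines}

A weight is \emph{harmless} for a colour $a$ if it is zero in every coordinate in which $t(a)$ is less than $C$. A \emph{$D$-selection} of a realisation declares at most $D$ slots at each object \emph{essential}, so that the $\oplus$-sum of their weights already equals the demand. All other slots then have harmless weights. Adding or removing inessential slots with harmless weights leaves every demand satisfied.

Every realisation has a $dC$-selection, because each coordinate of a demand is attained by at most $C$ slots. A link is \emph{silent} if neither of the two slots it forms at its parents is essential.

\begin{lemma}
\label{lem:silent}
Let $\sys$ be built from a satisfiable instance of $\SATid(T)$, or from a satisfiable instance of $\SATtr(T)$ with $T$ flat. Then $\sys$ has a simple acyclic realisation with a $(dC+|R|+e)$-selection that has no silent links.
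\end{lemma}
\begin{proof}
It suffices to find a simple acyclic realisation and a $dC$-selection with at most $|R|+e$ silent links. We can then declare one slot of each of these links essential.

For $\SATid(T)$, take a simple acyclic realisation with as few links as possible, and any $dC$-selection. Suppose that two silent links $\ell,\ell'$ have the same rule. Fix an order in which parents come first, and let $\ell$ precede $\ell'$. Delete $\ell'$ and make its edges children of $\ell$, keeping their directions. Parents still come first. Update the numbers in the colour of $\ell$, and update the rules of $\ell$ and its edges accordingly. The new colour exists because $\SATid(T)$ places no restriction on these numbers. The new edge rules exist because compatibility depends only on the direction and the colours of the ends.

Since $\ell$ and $\ell'$ had the same colour, the numbers of $\ell$ that were zero remain zero, and the others remain nonzero. Its contributions to counts of neighbours are therefore unchanged. Its contributions to counts of edges are nonzero only where they were nonzero before. So its weights are still harmless. No essential slot at an element has changed, and the census conditions concern only elements. We have obtained a simple acyclic realisation with fewer links, a contradiction. Hence there are at most $|R|$ silent links.

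For flat $T$, take the realisation given by a conforming graph. Its edge objects have no children. For each census condition of the form ``at least one'', fix a witness. Delete every silent link together with its edges, unless one of these edges is a witness. At most $e$ silent links remain. \qed
\end{proof}

Call a set of rules \emph{grounded} if the colours occurring in it can be ordered so that each is the result of a rule in the set whose parent colours all come earlier. The set of rules used in an acyclic realisation is grounded: list the objects with parents first, and order the colours by first occurrence. For stratified systems there is a converse.

\begin{lemma}
\label{lem:cycles}
If a stratified rule system has a simple realisation whose set of used rules is grounded, then it has a simple acyclic realisation.
\end{lemma}
\begin{proof}
An object has at most one parent of its own rank, which we call its \emph{main} parent. Every cycle of the parent relation follows main parents, so distinct cycles are disjoint. To \emph{exchange} two objects of the same colour is to swap their rules and their tuples of parents. This preserves the weights received by every object, simplicity, the census and the set of used rules.

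Fix an order of colours that witnesses groundedness. Among the simple realisations using exactly the given rules, choose one with the fewest cycles. Suppose that it has a cycle. Subject to this, choose it so that the earliest colour $a$ on any cycle is as early as possible. Let $y$ be an object of colour $a$ on a cycle. Let $x$ be an object of colour $a$ whose parents all have earlier colours. Then $x$ is on no cycle, since otherwise its main parent would be on one.

Consider the walk from $x$ along main parents, which never returns to $x$. Now exchange $x$ and $y$. Cycles that avoid both objects are unaffected. The new walk from $x$ goes around the old cycle to $y$, and from $y$ it continues as the old walk from $x$ did.

If that old walk did not meet $y$, then neither $x$ nor $y$ is now on a cycle, and there are fewer cycles. If it did meet $y$, then $x$ is on no cycle, and $y$ is on a cycle through the former main parent of $x$. The number of cycles is then unchanged, but a colour earlier than $a$ occurs on one. Both cases contradict our choice. \qed
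\end{proof}

It remains to describe simple realisations by arithmetic. We first rearrange them so that simplicity among the non-silent links can be checked locally. Given a selection, say that $x$ \emph{points to} $y$ if some link with parents $\{x,y\}$ has an essential slot at $x$.

\begin{lemma}
\label{lem:classes}
Take a simple realisation with a $D$-selection, where $D\ge1$. By moving only inessential slots, without changing the rule of any object, one obtains a simple realisation whose objects can be partitioned into $O(|\Gamma|D^3)$ \emph{classes} as follows. Each class has a single colour, certain singleton classes are \emph{named}, and:
\begin{enumerate}
\item if $x$ points to $y$ but $y$ does not point to $x$, then the class of $y$ is named;
\item an object and the objects it points to lie in pairwise different classes.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $H_0$ contain $D$ objects of each colour, or all of them if there are fewer. For $i=0,1$, let $H_{i+1}$ consist of $H_i$ and all objects to which members of $H_i$ point. Then $|H_2|\le|\Gamma|D(D+1)^2$. Call a link on $\{x,y\}$ \emph{bad} if its slot at $x$ is essential, its slot at $y$ is not, and $y\notin H_2$.

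Consider a bad link. Then $x\notin H_1$. Since $y\notin H_0$, the set $H_0$ contains $D$ objects of the colour of $y$. The object $x$ points to at most $D$ objects, one of which is $y$. So there is an $h\in H_0$ of that colour to which $x$ does not point. As $x\notin H_1$, we have $h\ne x$, and $h$ does not point to $x$. A link on $\{x,h\}$, if there is one, is therefore silent.

Replace $y$ by $h$ in the bad link. If there was a silent link on $\{x,h\}$, replace $h$ by $y$ in it. Only inessential slots move, between objects of the same colour, and simplicity is preserved. Members of $H_1$ point to the same objects as before, and there is one bad link fewer. Repeat until none remains.

Make each member of $H_2$ a named class. Property 1 now holds. The graph that joins objects pointing to each other has degree at most $D$. Greedily assign $D^2+1$ tags so that objects at distance one or two in this graph get different tags. Partition the objects outside $H_2$ by colour and tag. If $x$ points to an object outside $H_2$, then that object points back. Property 2 follows. \qed
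\end{proof}

\begin{lemma}
\label{lem:arith}
There is a nondeterministic procedure that takes a stratified rule system and a number $D\ge1$, runs in time polynomial in $D$ and the size of the system, and outputs prequadratic systems such that:
\begin{enumerate}
\item if some output is solvable, then there is a simple acyclic realisation;
\item if there is a simple acyclic realisation with a $D$-selection, then some output is solvable, and if the selection has no silent links, then some linear output is solvable.
\end{enumerate}
\end{lemma}
\begin{proof}
The procedure guesses polynomially many classes, refined rules and profiles, and checks the conditions stated with their definitions.

A \emph{class} has a colour and may be declared named.

A \emph{refined rule} is a rule of $R$ with a class of the right colour for its result and for each parent position. Each parent position is declared essential or inessential. The weight at an inessential position must be harmless for the colour there. If a rule with two parents has an essential position, its parent classes must differ. If it has exactly one, the class at the other position must be named. If it has none, we call it silent. The set of rules of $R$ underlying the guessed refined rules must be grounded.

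A \emph{port} is an essential position $(r,i)$ of a guessed refined rule $r$. A \emph{profile} $P$ for a class $\alpha$ is a multiset of at most $D$ ports with class $\alpha$, whose weights have the demand of $\alpha$'s colour as their $\oplus$-sum. Its ports from rules with two parents, taken with multiplicity, must have pairwise different classes at the opposite position. We write $P(r,i)$ for the multiplicity of a port.

The output has variables $n_\alpha$, $y_r$ and $z_{\alpha,P}$ for the numbers of objects with each class, refined rule and profile. Let $Y_{\alpha\beta}$ be the sum of all $y_r$ for which $r$ has two parents, of classes $\alpha$ and $\beta$ in either order. The output consists of the census conditions, which are linear in the $n_\alpha$, together with
\begin{align}
& n_\alpha\ge1,\quad y_r\ge1 && \text{for all $\alpha$ and $r$,}\label{e1}\\
& n_\alpha=\sum_{r\text{ with result }\alpha}y_r=\sum_P z_{\alpha,P} && \text{for all $\alpha$,}\label{e2}\\
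& y_r=\sum_{\alpha,P}P(r,i)\,z_{\alpha,P} && \text{for all ports $(r,i)$,}\label{e3}\\
& n_\alpha=1 && \text{for all named $\alpha$,}\label{e4}\\
& Y_{\alpha\beta}\le1 && \text{for all named $\alpha\ne\beta$.}\label{e5}
\end{align}
If some guessed rule is silent, we also add, for all $\alpha$ and all $\beta\ne\alpha$,
\begin{equation}
Y_{\alpha\beta}\le n_\alpha\cdot n_\beta,\qquad 2Y_{\alpha\alpha}+n_\alpha\le n_\alpha\cdot n_\alpha. \label{e6}
\end{equation}
These become prequadratic once their left-hand sides are replaced by fresh variables.

\emph{Proof of 1.} Given a solution, create $n_\alpha$ objects of each class $\alpha$. By \eqref{e2}, we can give each object a refined rule and a profile with the prescribed frequencies. By \eqref{e3}, for each port $(r,i)$ we can match the objects with rule $r$ bijectively with the occurrences of $(r,i)$ in the profiles of objects. This determines the parents at all essential positions. At an inessential position of a non-silent rule, choose any object of the required class, which exists by \eqref{e1}.

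The parents of a non-silent link are distinct because their classes differ. Suppose that two non-silent links have the same parents $\{x,y\}$. They cannot both be essential at $x$, since the profile of $x$ would then contain two occurrences of ports opposite the class of $y$. The same holds at $y$. So one is essential only at $x$ and the other only at $y$. Then both classes are named, contradicting \eqref{e5}.

By \eqref{e6}, the total number of links required between two classes, or within one class, is at most the number of available pairs of distinct objects. We can therefore place the silent links on distinct pairs that are still unused.

Each object receives the weights of its profile and otherwise only harmless weights. So we have a simple realisation. It uses all guessed rules by \eqref{e1}, and Lemma~\ref{lem:cycles} yields a simple acyclic one.

\emph{Proof of 2.} Apply Lemma~\ref{lem:classes} to the given realisation. The result may have cycles, but it uses the same rules, and this set is grounded. Guess its classes and the refined rules that occur in it. By properties 1 and 2 of that lemma and by simplicity, these rules meet the stated conditions, and the essential slots at each object form a profile. The actual frequencies satisfy the census conditions and \eqref{e1}--\eqref{e6}, where \eqref{e5} and \eqref{e6} follow from simplicity.

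There may be too many profiles to guess. However, with all $n_\alpha$ and $y_r$ fixed, the variables $z_{\alpha,P}$ occur in only one equation per class and one per port, with coefficients at most $D$. By (F4), these equations have a solution in which only polynomially many $z_{\alpha,P}$ are nonzero. Guess just those profiles.

Finally, Lemma~\ref{lem:classes} creates no silent links. If there were none, then \eqref{e6} is omitted and the output is linear. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Given $S$, compute the rule system $\sys$ of Lemma~\ref{lem:translate}.

Lemma~\ref{lem:vass} gives an exponential-time reduction to VASS reachability. The class \Ack\ is closed under such reductions, so (F2) proves claim 1.

For claim 2, drop the census conditions. If $S$ is satisfiable, then for each target identifier $c$, some element colour recording $c$ occurs in a simple acyclic realisation. Conversely, given such realisations, take their disjoint union and build a graph as in Lemma~\ref{lem:translate}. Give each target identifier to one element that records it, and give fresh identifiers to all other elements. No constraint mentions an identifier, so the graph conforms. By Lemma~\ref{lem:cont}, the condition can be tested in exponential time.

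Now let $T$ be thin, and run the procedure of Lemma~\ref{lem:arith} with $D=dC+|R|+e$. This takes nondeterministic exponential time. Every realisation has a $D$-selection, so $S$ is satisfiable iff some output is solvable. The outputs have exponential size, and (F1) gives membership in \NNExp.

For $\SATid(T)$, and for $\SATtr(T)$ with $T$ flat, Lemma~\ref{lem:silent} shows that linear outputs suffice. Integer linear feasibility is in NP, so these problems are in \NExp. This proves claims 3 and 4. \qed
\end{proof}

\end{document}
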